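\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\Err}{\mathcal E}
\newcommand{\vv}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\renewcommand{\d}{\mathrm d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sym}{sym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[A first-order barrier for local modified Euler schemes]
{A first-order barrier for local modified Euler schemes, its sharpness and applications}
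\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Euler schemes for $\d X_t=b(X_t)\,\d t+\sigma\,\d W_t$ in dimension $d\ge2$ whose drift is modified consistently, using only the values of $b$ within a fixed distance of the current state. Tamed and projected schemes are examples. Under a mild condition at infinity, we prove that every such scheme with a small step size $\delta$ has long-time $L^1$-Wasserstein error at least $c\delta/(1+\Lambda)$ for one of finitely many smooth dissipative drifts. Here $\Lambda$ is the local Lipschitz constant of the modification. The drifts do not depend on the scheme and need not be gradients. In particular, no local modification within the framework of Bao and Hao improves on their order one.

The dependence on $\Lambda$ is sharp for $1\le\Lambda=o(\delta^{-1/2})$. For smooth, globally dissipative drifts with bounded derivatives, we add small oscillating shear flows to the drift and obtain an explicit local scheme with $L^2$-Wasserstein bias $O(\delta/\Lambda)$. As applications, we exhibit a family of drifts on which the optimal error of local schemes is of order $\sqrt d\,\delta/\Lambda$, and we limit the bias exponent in the strong law of large numbers.

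\medskip
\noindent\textbf{Keywords:} modified Euler scheme, invariant probability measure, Wasserstein distance, order barrier, Taylor dispersion.
\end{abstract}

\maketitle

\section{Background, main results and applications}

\subsection{Background}
The invariant probability measure (IPM for short) of the SDE
\begin{equation}\label{sde}
\d X_t=b(X_t)\,\d t+\sigma\,\d W_t
\end{equation}
is often approximated by running the Euler--Maruyama (EM) scheme for a long time. If $b$ grows faster than linearly, the scheme must first be stabilised, for instance by taming \cite{HJK,BDMS} or by projection. Bao and Hao \cite{BH} treat these devices together through the recursion
\begin{equation}\label{bh}
X^\delta_{(n+1)\delta}=\Pi^{(\delta)}(X^\delta_{n\delta})+b^{(\delta)}\big(\Pi^{(\delta)}(X^\delta_{n\delta})\big)\delta+\sigma\triangle W_{n\delta},
\end{equation}
where $\Pi^{(\delta)}$ approximates the identity, $b^{(\delta)}$ approximates $b$, and $\triangle W_{n\delta}=W_{(n+1)\delta}-W_{n\delta}$. Their drift is dissipative outside a ball and need not be a gradient. For large $|\sigma|$ they prove an $L^2$-Wasserstein contraction, and they deduce error bounds for the IPM of order at most one in $\delta$. A related framework for non-dissipative SDEs is given in \cite{BHR}.

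Both parts of this theory have since been developed further. The role of high diffusivity is examined in \cite{Mon}, and that assumption is removed for gradient diffusions in \cite{Lu}. For strongly log-concave targets with Lipschitz gradient, the bias is $O(\sqrt d\,\delta)$ for the EM scheme \cite{PW} and $O(\sqrt d\,\delta^{3/2})$ for Heun's scheme \cite{CCLZ}. These two rates are optimal for the schemes in question.

A lower bound for one scheme says little about \eqref{bh}, in which two maps may be chosen freely. This freedom can be very effective. For smooth gradient drifts, Abdulle, Vilmart and Zygalakis \cite{AVZ} reach any order for smooth observables just by adding to $b$ expressions in its derivatives. Laurent and Vilmart \cite{LV} give order conditions for a wider class of integrators, and they allow non-gradient perturbations which preserve a given Gibbs measure. It is therefore natural to ask whether a good choice of $\Pi^{(\delta)}$ and $b^{(\delta)}$ gives an order above one for general drifts.

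We show that no local choice satisfying the hypotheses of \cite{BH} does so. We also find the price of a higher order: for $0<\theta<1/2$, order $1+\theta$ requires a modification whose Lipschitz constant is of order $\delta^{-\theta}$, and for smooth, globally dissipative drifts with bounded derivatives this is enough. The earlier lower bounds known to us concern specific schemes. We also know of no earlier local scheme of the form \eqref{bh} with order above one for general non-gradient drifts.

\subsection{The first-order barrier}
Throughout, $d\ge2$, $\sigma\neq0$, $\kappa:=\sigma^2/2$, and $(W_t)_{t\ge0}$ is a $d$-dimensional Brownian motion. All drifts satisfy the following condition.
\begin{itemize}
\item[$({\bf B}_0)$] $b\in C^\infty(\R^d;\R^d)$, and $\langle x,b(x)\rangle\le C_b-\lambda_b|x|^2$ for some $C_b,\lambda_b>0$.
\end{itemize}
Write $\LL f=\kappa\Delta f+b\cdot\nabla f$ and $\LL^*q=\kappa\Delta q-\dv(bq)$. Under $({\bf B}_0)$, the SDE \eqref{sde} has a unique IPM $\pi_b$. Its density, also denoted by $\pi_b$, is smooth and positive, and it is the only probability solution of $\LL^*q=0$; see \cite{BKRS}. For matrices we write $A:A'=\sum_{i,j}A_{ij}A'_{ij}$ and $\sym A=(A+A^\top)/2$. The closed ball with centre $x$ and radius $\varrho$ is $D(x,\varrho)$, and $\W_p$ is the $L^p$-Wasserstein distance.

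A \emph{scheme} assigns measurable maps $B_b^{(\delta)}:\R^d\to\R^d$ and $s_b^{(\delta)}:\R^d\to\R$ to each drift $b$ under consideration and each small $\delta$. It generates the chain
\begin{equation}\label{scheme}
X^\delta_{(n+1)\delta}=X^\delta_{n\delta}+B_b^{(\delta)}(X^\delta_{n\delta})\,\delta+s_b^{(\delta)}(X^\delta_{n\delta})\,\triangle W_{n\delta},
\end{equation}
whose transition kernel we denote by $Q_b$. The recursion \eqref{bh} is of this form with $s_b^{(\delta)}\equiv\sigma$. Fix $r>0$. We assume the following, where the meaning of ``small $\delta$'' may depend on the scheme, the drifts and the sets involved.
\begin{itemize}
\item[$({\bf S}_1)$] (Consistency.) As $\delta\to0$, $B_b^{(\delta)}\to b$ and $s_b^{(\delta)}\to\sigma$ locally uniformly, and $\|s_b^{(\delta)}\|_\infty$ stays bounded.
\item[$({\bf S}_2)$] (No jumps from infinity.) For every $R$ there is $R'$ such that $|x+\delta B_b^{(\delta)}(x)|\ge R$ for all $|x|\ge R'$ and small $\delta$.
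\item[$({\bf S}_3)$] (Locality.) If $b=b'$ at all points within distance $r$ of a compact set $K$, then $B_b^{(\delta)}=B_{b'}^{(\delta)}$ and $s_b^{(\delta)}=s_{b'}^{(\delta)}$ on $K$ for small $\delta$.
\end{itemize}
We assume no expansion in powers of $\delta$, no symmetry, and no continuity with respect to $b$.

For $D\subset\R^d$, let $\Lambda_\delta(b,D)$ be the least $\Lambda\in[0,\infty]$ such that, for all $x,y\in D$,
\begin{equation}\label{rough}
\big|(B_b^{(\delta)}-b)(x)-(B_b^{(\delta)}-b)(y)\big|+\sqrt d\,\big|s_b^{(\delta)}(x)-s_b^{(\delta)}(y)\big|\le\Lambda|x-y|+\delta^2 .
\end{equation}
Up to the tolerance $\delta^2$, this is the Lipschitz constant of the modification on $D$. We measure the long-time error by
\[
\Err(b,\delta):=\inf_\mu\limsup_{n\to\infty}\W_1(\mu Q_b^n,\pi_b),
\]
where $\mu$ runs over all initial laws. Any IPM $\pi_b^{(\delta)}$ of \eqref{scheme} satisfies
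\[
\Err(b,\delta)\le\W_1(\pi_b^{(\delta)},\pi_b)\le\W_2(\pi_b^{(\delta)},\pi_b).
\]

Our first main result reads as follows.

\begin{theorem}\label{barrier}
Let $b$ satisfy $({\bf B}_0)$, and let $x_0$ be a point at which $\sym\nabla b(x_0)$ is not a multiple of the identity. Then there are drifts $b_0=b,b_1,\dots,b_{d+1}$ with the following property. For each $\varrho\in(0,1]$ there is $c>0$ such that every scheme satisfying $({\bf S}_1)$--$({\bf S}_3)$ for these drifts obeys
\begin{equation}\label{main}
\max_{0\le j\le d+1}\Err(b_j,\delta)\ge\frac{c\,\delta}{1+\Lambda_\delta(b,D(x_0,\varrho))}
\end{equation}
for all small $\delta$. The differences $b_j-b$ are smooth and compactly supported, and they can be made arbitrarily small in any given $C^k$-norm.
\end{theorem}

\begin{remark}\label{rem1}
(1) Let \eqref{bh} satisfy the hypotheses $({\bf H}_1)$, $({\bf H}_2)$ and $({\bf H}_5)$ of \cite[Theorem 3.3]{BH}. In our notation,
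\[
B_b^{(\delta)}=\delta^{-1}(\Pi^{(\delta)}-{\rm Id})+b^{(\delta)}\circ\Pi^{(\delta)}.
\]
By $({\bf H}_5)$, locally uniformly, the first term is $O(\delta^n)$ for every $n$ and the second tends to $b$. This gives $({\bf S}_1)$. By $({\bf H}_2)$, for small $\delta$ we have $|x+\delta B_b^{(\delta)}(x)|\ge\frac12|\Pi^{(\delta)}(x)|-C$, and $|\Pi^{(\delta)}(x)|\ge R'$ if $|x|\ge R'$. This gives $({\bf S}_2)$. Finally, $({\bf H}_1)$ makes $b^{(\delta)}\circ\Pi^{(\delta)}$ Lipschitz on a ball $D({\bf0},R)$, uniformly in $\delta$. So $\Lambda_\delta(b,D({\bf0},R))$ is bounded.

Taking $x_0={\bf 0}$, we see that \emph{no local scheme in the framework of \cite{BH} has order greater than one for general smooth drifts}. The tamed and projected schemes of \cite{BH} satisfy $({\bf S}_3)$ for every $r$. So does any correction built from derivatives of $b$ at the current state.

(2) The drifts $b_j$ need not be gradients, even if $b$ is one, so there is no conflict with \cite{AVZ}. Schemes of weak order two, such as those in \cite{Talay}, feed the noise into the drift or multiply it by a matrix. They are not of the form \eqref{scheme}.

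(3) The obstruction comes from the term $\kappa\nabla b:\nabla^2f$ in the leading error of the EM scheme. To cancel it with a drift, one integrates by parts against $\pi_b$, and $\nabla\log\pi_b$ appears. For a gradient drift this equals $b/\kappa$. In general it depends on the values of $b$ far away.
\end{remark}

\subsection{Sharpness of the barrier}
We next show that the denominator in \eqref{main} is needed and has the right size. For this we assume:
\begin{itemize}
\item[$({\bf B}_1)$] $b$ is smooth, its derivatives of each positive order are bounded, $\|\nabla b\|_{\rm op}\le L$, and $\langle x-y,b(x)-b(y)\rangle\le-\lambda|x-y|^2$ for some $\lambda>0$ and all $x,y$.
\end{itemize}
Let $\Theta=\Theta_\delta$ satisfy
\begin{equation}\label{theta}
\Theta_\delta\ge1,\qquad \lim_{\delta\to0}\Theta_\delta\sqrt\delta=0,
\end{equation}
and define a wavelength and an amplitude by $\vv:=(\sqrt\delta/\Theta)^{1/2}$ and $a:=(\Theta\sqrt\delta)^{1/2}$.

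List the vectors $e_i$ and $e_i\pm e_j$ $(i<j)$ as $v_1,\dots,v_{d^2}$, and write $\partial_m=v_m\cdot\nabla$. With $S=\sym\nabla b$, put
\[
g_m=(2L+S_{ii})^{1/2}\ \text{ if }v_m=e_i,\qquad g_m=(L\pm S_{ij}/2)^{1/2}\ \text{ if }v_m=e_i\pm e_j.
\]
These functions and all their derivatives are bounded, and
\begin{equation}\label{nash}
\sum_m g_m^2\,v_m\otimes v_m=\sym\nabla b+2Ld\,I.
\end{equation}
Fix vectors $k_m\perp v_m$ with $|k_m|=3^m$, and set
\begin{equation}\label{amp}
h_m=\e^{-\kappa a^2|k_m|^2},\qquad a_m=\Big(4\kappa\,\frac{1-h_m}{1+h_m}\Big)^{1/2},\qquad \beta_m=\frac{2\kappa h_m}{1+h_m}.
\end{equation}
The \emph{oscillating EM scheme} is \eqref{scheme} with $s_b^{(\delta)}\equiv\sigma$ and
\begin{equation}\label{osc}
B_b^{(\delta)}=b+u+\delta w,
\end{equation}
where
\begin{align*}
u(x)&=\sum_m a_m\,g_m(x)\,v_m\cos(k_m\cdot x/\vv),\qquad w(x)=\frac{\bar w(x)}{(1+\delta|x|^2)^{1/2}},\\
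\bar w&=\frac12\LL b+2Ld\,b-\sum_m\beta_m\,g_m(\partial_mg_m)\,v_m .
\end{align*}
It is of the form \eqref{bh} with $\Pi^{(\delta)}={\rm Id}$. For a given bound $L$, it uses only $b$, $\nabla b$ and $\nabla^2b$ at the current state.

\begin{theorem}\label{sharp}
Assume $({\bf B}_1)$ and \eqref{theta}. The scheme \eqref{osc} satisfies $({\bf S}_1)$--$({\bf S}_3)$ for every $r>0$. For small $\delta$ it has a unique IPM $\pi_b^{(\delta)}$, and
\[
\Lip\big(B_b^{(\delta)}-b\big)\le C\,\Theta_\delta,\qquad \W_2\big(\pi_b^{(\delta)},\pi_b\big)\le C\,\frac{\delta}{\Theta_\delta},
\]
where $C$ depends only on $b$, $L$, $\sigma$ and $d$.
\end{theorem}

\begin{remark}
The choice $\Theta_\delta=\delta^{-\theta}$ gives order $1+\theta$ for every $\theta\in[0,1/2)$. Small smooth perturbations with compact support preserve $({\bf B}_1)$ after a slight increase of $L$. Hence Theorems \ref{barrier} and \ref{sharp} match on one class of drifts, in both $\W_1$ and $\W_2$. We make no sharpness claim beyond the range \eqref{theta}, and we do not propose \eqref{osc} as a practical sampler.

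The construction combines two classical ideas. A shear flow increases the effective diffusivity along its direction, which is Taylor dispersion \cite{Taylor,PS}. A prescribed positive matrix can be assembled from oscillations of rank one, as in Nash's work \cite{Nash}. Here the extra diffusivity is $\kappa\delta$ times the matrix \eqref{nash}. Its anisotropic part cancels the term discussed in Remark \ref{rem1}(3).
\end{remark}

\subsection{Application I: optimal dependence on the dimension}
The bound stated for the EM scheme in \cite[Theorem 1.3]{BH} is of order $\sqrt d\,\delta$. The next theorem shows that local schemes with bounded $\Lambda_\delta$ cannot improve the factor $\sqrt d$ either.

\begin{theorem}\label{dim}
There are constants $c,C>0$, depending only on $r$ and $\sigma$, such that the following holds. For each $d\ge2$ there is a finite family $\mathscr F_d$ of drifts satisfying $({\bf B}_1)$ with $L=3$ and $\lambda=1/2$, as well as $b({\bf0})={\bf0}$ and $\|\nabla b(x)-\nabla b(y)\|_{\rm op}\le|x-y|$, for which:
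\begin{itemize}
\item[(i)] every scheme satisfying $({\bf S}_1)$--$({\bf S}_3)$ on $\mathscr F_d$ obeys, for small $\delta$,
\[
\max_{b\in\mathscr F_d}\Err(b,\delta)\ge\frac{c\sqrt d\,\delta}{1+\max_{b\in\mathscr F_d}\Lambda_\delta\big(b,D({\bf0},C\sqrt d)\big)};
\]
\item[(ii)] for every $\Theta$ as in \eqref{theta}, some scheme satisfying $({\bf S}_1)$--$({\bf S}_3)$ on $\mathscr F_d$ has, for small $\delta$ and all $b\in\mathscr F_d$,
\[
\Lambda_\delta(b,\R^d)\le C\Theta_\delta,\qquad \W_2\big(\pi_b^{(\delta)},\pi_b\big)\le C\sqrt d\,\delta/\Theta_\delta .
\]
\end{itemize}
\end{theorem}

\begin{remark}
In (i), the threshold for $\delta$ may depend on $d$ and on the scheme. This suffices to rule out non-asymptotic estimates. Suppose that, for small $\delta$, the denominator in (i) is bounded independently of $d$. Then an estimate
\[
\W_2(\mu Q_b^n,\pi_b)\le C_0\big(\e^{-\lambda_0 n\delta}\W_2(\mu,\pi_b)+\delta^{\gamma}d^{\ell}\big),\qquad b\in\mathscr F_d,
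\]
with $\lambda_0>0$ and a dimension-free $C_0$ cannot hold for all $d$ and all small $\delta$ if $\gamma>1$, or if $\gamma=1$ and $\ell<1/2$.
\end{remark}

The table compares these results with earlier ones.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
\textbf{Source}&\textbf{Schemes}&\textbf{Drifts}&\textbf{Error}\\
\midrule
\cite{BH}&EM, projected, tamed&general, large $|\sigma|$&$O(\delta)$ at best\\
\cite{PW}&EM&strongly convex potential&$O(\sqrt d\,\delta)$\\
\cite{AVZ}&local corrections&smooth gradient&any order (smooth observables)\\
\midrule
Theorem \ref{dim}(i)&all with $({\bf S}_1)$--$({\bf S}_3)$&$\mathscr F_d$&at least $c\sqrt d\,\delta/(1+\Lambda_\delta)$\\
Theorem \ref{sharp}&oscillating EM&$({\bf B}_1)$&$O(\delta/\Theta_\delta)$\\
\bottomrule
\end{tabular}

\smallskip
\textbf{Table}: Long-time errors of modified Euler schemes, under the assumptions of each source.
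\end{center}

\subsection{Application II: strong law of large numbers}
The strong law of large numbers in \cite[Theorem 1.7]{BH} covers Lipschitz observables, and its bias term has order at most one. A single such observable already prevents a higher order.

\begin{theorem}\label{lln}
In the setting of Theorem \ref{barrier}, consider a scheme satisfying $({\bf S}_1)$--$({\bf S}_3)$ with $s_{b_j}^{(\delta)}\equiv\sigma$ and $\limsup_{\delta\to0}\Lambda_\delta(b,D(x_0,\varrho))<\infty$. Suppose that, for each $j$ and small $\delta$, the chain for $b_j$ has an IPM with finite first moment. Then there are an index $j$ and a Lipschitz function $f$ with the following property. For the drift $b_j$, the limit
\[
A_\delta:=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}f(X^\delta_{k\delta})
\]
exists a.s.\ and is a constant independent of the starting point, and
\[
\limsup_{\delta\to0}\delta^{-\gamma}\,|A_\delta-\pi_{b_j}(f)|=\infty\qquad\text{for every }\gamma>1.
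\]
\end{theorem}

Section \ref{sec2} gives a general criterion for lower bounds and deduces Theorem \ref{barrier} from it. In Section \ref{sec3} we construct an approximately invariant density for \eqref{osc} and prove Theorem \ref{sharp}. The two applications are proved in Section \ref{sec4}.

\section{A criterion for lower bounds and proof of Theorem \ref{barrier}}\label{sec2}

For $f\in C_c^\infty(\R^d)$, set
\[
G_bf:=\frac{Q_bf-f}{\delta},\qquad M_b(f):=\|\nabla\LL f\|_\infty+\|\nabla f\|_\infty+|\sigma|d^{-1/2}\|\Delta f\|_\infty .
\]
The first part of the criterion says that $\pi_b(G_bf)$ is small for an accurate scheme. The second part gives a sum of such quantities whose leading term is the same for all local schemes.

\begin{theorem}\label{crit}
Assume $({\bf S}_1)$--$({\bf S}_3)$.
\begin{itemize}
\item[(i)] Let $D$ be a closed ball and $f\in C_c^\infty({\rm int}\,D)$. For small $\delta$ with $\Lambda_\delta(b,D)<\infty$,
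\begin{equation}\label{c1}
|\pi_b(G_bf)|\le2M_b(f)\big(1+\Lambda_\delta(b,D)\big)\Err(b,\delta)+O(\delta^2).
\end{equation}
\item[(ii)] Let finitely many drifts $b_j$ coincide with $b$ within distance $r$ of a compact set $K$, and write $\pi_j=\pi_{b_j}$. Let $f_j\in C_c^\infty({\rm int}\,K)$ satisfy
\begin{equation}\label{null}
\sum_jf_j\pi_j\equiv0,\qquad\sum_jf_j\nabla\pi_j\equiv0.
\end{equation}
Then, as $\delta\to0$,
\begin{equation}\label{c2}
\sum_j\pi_j(G_{b_j}f_j)=-\kappa\delta\int\sum_jf_j\,\nabla b:\nabla^2\pi_j\,\d x+o(\delta).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We omit the indices of $B_b^{(\delta)}$ and $s_b^{(\delta)}$, and begin with two observations.

Let $K$ be compact and $f\in C_c^\infty({\rm int}\,K)$. For $x\notin{\rm int}\,K$ and small $\delta$, the point $x+\delta B(x)$ stays a fixed positive distance away from the support of $f$. This follows from $({\bf S}_2)$ for large $|x|$, and from $({\bf S}_1)$ for the remaining $x$. Since $s$ is bounded, the Gaussian tail bound gives
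\begin{equation}\label{far}
\sup_{x\notin{\rm int}\,K}|G_bf(x)|=O(\delta^2).
\end{equation}

Next, for $\beta\in\R^d$ and $z\in\R$, consider the constant-coefficient operator $\LL_{\beta,z}=\beta\cdot\nabla+\frac12z^2\Delta$. By It\^o's formula, $G_bf(x)=\Gamma_\delta(x,B(x),s(x))$, where
\[
\Gamma_\delta(x,\beta,z)=\int_0^1\E(\LL_{\beta,z}f)(x+t\delta\beta+zW_{t\delta})\,\d t.
\]
Thus $\Gamma_\delta\to\LL_{\beta,z}f(x)$ in $C^1$ on bounded sets of $(x,\beta,z)$. Two more applications of It\^o's formula give, uniformly on such sets,
\begin{equation}\label{exp}
\Gamma_\delta(x,\beta,z)=\LL_{\beta,z}f(x)+\frac\delta2\LL_{\beta,z}^2f(x)+O(\delta^2).
\end{equation}

(i) We may assume $f\ne0$. The function $(x,v,z)\mapsto\Gamma_\delta(x,b(x)+v,z)$ converges locally in $C^1$ to
\[
\LL f(x)+v\cdot\nabla f(x)+\tfrac12(z^2-\sigma^2)\Delta f(x).
\]
Let $x\in D$, let $(v,z)$ lie in a small ball around $({\bf0},\sigma)$, and let $\delta$ be small. Then its gradients in $x$, $v$ and $z$ are bounded by $2M_b(f)$, $2M_b(f)$ and $2\sqrt d\,M_b(f)$, respectively. By $({\bf S}_1)$, \eqref{rough} and the mean value theorem,
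\begin{equation}\label{lip}
|G_bf(x)-G_bf(y)|\le2M_b(f)\big(1+\Lambda_\delta(b,D)\big)|x-y|+C\delta^2
\end{equation}
for $x,y\in D$. By \eqref{far}, this extends to all $x,y\in\R^d$ with a larger $C$. Indeed, if $x\in D$ and $y\notin D$, we replace $y$ by the point where the segment $[x,y]$ leaves $D$.

For any initial law $\mu$, telescoping gives
\[
\Big|\frac1N\sum_{n<N}\mu Q_b^n(G_bf)\Big|\le\frac{2\|f\|_\infty}{N\delta}.
\]
Integrate \eqref{lip} against an optimal coupling of $\mu Q_b^n$ and $\pi_b$, average over $n<N$, and let $N\to\infty$. Taking the infimum over $\mu$ yields \eqref{c1}.

(ii) Differentiating the first identity in \eqref{null} and using the second, we get $\sum_j\pi_j\nabla f_j=0$. Differentiating this relation and the second identity in \eqref{null}, we then get
\begin{equation}\label{hess}
\sum_j\pi_j\nabla^2f_j=-\sum_j\nabla\pi_j\otimes\nabla f_j=\sum_jf_j\nabla^2\pi_j .
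\end{equation}
On $K$ we have $\kappa\Delta\pi_j=b\cdot\nabla\pi_j+\pi_j\dv b$. So \eqref{null} and the trace of \eqref{hess} give $\sum_j\pi_j\Delta f_j=0$. Therefore
\begin{equation}\label{kill}
\sum_j\pi_j\,\LL_{\beta,z}f_j\equiv0\qquad\text{for all }\beta\text{ and }z.
\end{equation}

By $({\bf S}_3)$, the maps $B$ and $s$ on $K$ do not depend on $j$. Hence \eqref{kill} removes the first term of \eqref{exp} exactly. Together with \eqref{far} and $({\bf S}_1)$, this gives
\[
\sum_j\pi_j(G_{b_j}f_j)=\delta\sum_j\pi_j(\mathcal Df_j)+o(\delta),
\]
where
\begin{equation}\label{D}
\begin{split}
\mathcal Df:&=\frac{\kappa^2}2\Delta^2f+\kappa\,b\cdot\nabla\Delta f+\frac12(b\otimes b):\nabla^2f\\
&=\frac12\LL^2f-\frac12(\LL b)\cdot\nabla f-\kappa\,\nabla b:\nabla^2f .
\end{split}
\end{equation}
The second line follows by expanding $\LL^2f$; this is the usual leading error operator of the EM scheme \cite{TT,AVZ}. Now $\pi_j(\LL^2f_j)=0$, because $\LL^*\pi_j=0$ on $K$. The terms with $\LL b$ cancel, because $\sum_j\pi_j\nabla f_j=0$. The last term gives \eqref{c2} by \eqref{hess}.
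\end{proof}

To apply the criterion, we need many invariant densities whose drifts agree on a large ball. The first lemma supplies local solutions of $\LL^*q=0$. Its proof is the duality argument of Lax and Malgrange \cite{Lax,Mal} for Runge approximation.

\begin{lemma}\label{jets}
Let $b$ and $x_0$ be as in Theorem \ref{barrier}, and let $U$ be an open ball centred at $x_0$. Put
\[
\mathcal Jq:=\big(q,\ \nabla q,\ \nabla b:\nabla^2q\big).
\]
Then $q\mapsto\mathcal Jq(x_0)$ maps $\{q\in C^\infty(U):\LL^*q=0\}$ onto $\R^{d+2}$.
\end{lemma}

\begin{proof}
Suppose that $\ell(q):=\xi\cdot\mathcal Jq(x_0)$ vanishes on this space, where $\xi\in\R^{d+2}$. We must show that $\xi=0$.

Let $U'$ be a larger concentric open ball. We have
\[
\pi_b^{-1}\LL^*(\pi_b\phi)=\kappa\Delta\phi+(2\kappa\nabla\log\pi_b-b)\cdot\nabla\phi,
\]
and this operator has no term of order zero. So for $g\in C_c^\infty(U')$, the problem $\LL^*q=g$ in $U'$, $q=0$ on $\partial U'$, has a unique smooth solution $q_g$ \cite[Chapter 6]{GT}. By the Schauder estimates, $\zeta(g):=\ell(q_g)$ defines a distribution on $U'$.

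For $\phi\in C_c^\infty(U')$ we have $q_{\LL^*\phi}=\phi$. Thus $\LL\zeta=\ell$, and $\zeta$ is a smooth solution of $\LL\zeta=0$ on the connected set $U'\setminus\{x_0\}$. If $g$ is supported in $U'\setminus\overline U$, then $\LL^*q_g=0$ in $U$, so $\zeta(g)=0$. A solution of $\LL\zeta=0$ on a connected open set which vanishes on a non-empty open subset vanishes identically \cite{Aron}. Hence $\zeta$ is supported at $x_0$.

It follows that $\zeta$ is a finite combination of derivatives of the Dirac mass at $x_0$. The operator $\LL$ raises the order of a non-zero distribution of this kind by exactly two, and $\ell$ has order at most two. So $\zeta$ is a multiple of the Dirac mass, and $\ell(\phi)=t\,\LL^*\phi(x_0)$ for some $t\in\R$ and all $\phi$. Comparing second-order terms gives $\xi_{d+2}\sym\nabla b(x_0)=t\kappa I$. By the choice of $x_0$, we get $\xi_{d+2}=t=0$. Then $\ell=0$ as a distribution, and $\xi=0$.
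\end{proof}

The second lemma realises a local solution by changing the drift far away.

\begin{lemma}\label{glue}
Let $b$ satisfy $({\bf B}_0)$, and let $q$ be a smooth solution of $\LL^*q=0$ near a closed ball $\Omega$. For small $t>0$ there is a drift $b_t$ satisfying $({\bf B}_0)$ such that
\[
b_t=b\quad\text{and}\quad\pi_{b_t}=\pi_b+tq\qquad\text{on }\Omega.
\]
Moreover, $b_t-b$ has compact support and tends to zero in every $C^k$-norm as $t\to0$.
\end{lemma}

\begin{proof}
Choose $\tilde q\in C_c^\infty(\R^d)$ with $\tilde q=q$ near $\Omega$ and $\int\tilde q=0$. The function $\LL^*\tilde q$ belongs to $C_c^\infty(\R^d\setminus\Omega)$ and has integral zero. Since $d\ge2$, the open set $\R^d\setminus\Omega$ is connected. On such a set, a test function with integral zero is the divergence of a smooth, compactly supported vector field \cite{BT}. So $\LL^*\tilde q=\dv J$ with $J\in C_c^\infty(\R^d\setminus\Omega;\R^d)$.

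For small $t$, the function $p_t:=\pi_b+t\tilde q$ is a positive probability density. Put $b_t:=b+tJ/p_t$. Then
\[
\kappa\Delta p_t-\dv(b_tp_t)=t\LL^*\tilde q-t\dv J=0,
\]
so $p_t=\pi_{b_t}$. The other claims follow from the formula for $b_t$.
\end{proof}

We can now prove the barrier.

\begin{proof}[Proof of Theorem \ref{barrier}]
Let $\Omega=D(x_0,r+1)$, and let $U$ be a larger concentric open ball. By Lemma \ref{jets}, there are solutions $q_1,\dots,q_{d+1}$ in $U$ such that the vectors $\mathcal Jq_j(x_0)$ complete the non-zero vector $\mathcal J\pi_b(x_0)$ to a basis of $\R^{d+2}$. Lemma \ref{glue} gives drifts $b_1,\dots,b_{d+1}$, as close to $b$ as we wish, with $b_j=b$ and $\pi_j:=\pi_{b_j}=\pi_b+tq_j$ on $\Omega$. Put $\pi_0=\pi_b$.

For $x$ near $x_0$, the vectors $\mathcal J\pi_0(x),\dots,\mathcal J\pi_{d+1}(x)$ form a basis. So there are smooth functions $c_j$ near $x_0$ with $\sum_jc_j\mathcal J\pi_j=(0,{\bf0},1)$. Let $D=D(x_0,\varrho)$. Choose $0\le\phi\in C_c^\infty({\rm int}\,D)$ with $\int\phi=1$, supported where the $c_j$ are defined, and put $f_j=c_j\phi$. Then \eqref{null} holds, and
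\begin{equation}\label{phi}
\sum_jf_j\,\nabla b:\nabla^2\pi_j=\phi .
\end{equation}
By Theorem \ref{crit}(ii) with $K=D$, we get $\sum_j\pi_j(G_{b_j}f_j)=-\kappa\delta+o(\delta)$.

By $({\bf S}_3)$, $\Lambda_\delta(b_j,D)=\Lambda_\delta(b,D)$ for small $\delta$. If this number is infinite, there is nothing to prove. Otherwise Theorem \ref{crit}(i) gives, for small $\delta$,
\[
\frac{\kappa\delta}2\le2\sum_jM_{b_j}(f_j)\,\big(1+\Lambda_\delta(b,D)\big)\max_j\Err(b_j,\delta).
\]
This is \eqref{main}, and the constant does not depend on the scheme.
\end{proof}

\section{An approximately invariant density and proof of Theorem \ref{sharp}}\label{sec3}

In this section we assume $({\bf B}_1)$ and \eqref{theta}, and $\delta$ is small. Constants may depend on $b$, $L$, $\sigma$ and $d$. We write $\pi=\pi_b$, $B=B_b^{(\delta)}$, $Q=Q_b$, $T(x)=x+\delta B(x)$ and $\eta=\delta/\Theta$. The parameters satisfy
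\begin{equation}\label{par}
\delta=a^2\vv^2,\qquad\Theta=a/\vv,\qquad\eta=a\vv^3\ge\delta^2,\qquad\delta\le\vv^2\le\sqrt\delta,\qquad a\to0.
\end{equation}

We have $a_m\le Ca$ and $|\bar w|+|\nabla\bar w|\le C(1+|x|)$. Hence $|w|+|\nabla w|\le C\delta^{-1/2}$, and
\begin{equation}\label{size}
\|B-b\|_\infty\le Ca,\qquad\Lip(B-b)\le C\Theta,\qquad\delta\Lip(B)\le1/2 .
\end{equation}
This gives $({\bf S}_1)$, $({\bf S}_2)$ and the first estimate of Theorem \ref{sharp}. Condition $({\bf S}_3)$ is clear from \eqref{osc}. To bound the bias, we prepare three lemmas.

\begin{lemma}\label{basic}
The measure $\pi$ satisfies a log-Sobolev inequality and a Poincar\'e inequality. For every $n$,
\begin{equation}\label{der}
|\nabla^n\pi(x)|\le C_n(1+|x|)^n\pi(x).
\end{equation}
The kernel $Q$ has a unique IPM $\pi^{(\delta)}$. There are $\alpha,C>0$ such that $\pi(\e^{\alpha|\cdot|^2})+\pi^{(\delta)}(\e^{\alpha|\cdot|^2})\le C$.
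\end{lemma}

\begin{proof}
Synchronous coupling gives $|\nabla P_tf|\le\e^{-\lambda t}P_t|\nabla f|$ for the semigroup of \eqref{sde}. The Bakry--\'Emery interpolation argument, which does not use reversibility, then gives the log-Sobolev inequality. The Poincar\'e inequality and the Gaussian moment of $\pi$ follow from it; see \cite[Chapter 5]{BGL}.

The function $y\mapsto\pi(x+y/(1+|x|))$ is a positive solution, on the unit ball, of an equation with principal part $\kappa\Delta$. The coefficients and all their derivatives are bounded uniformly in $x$. Harnack's inequality and the interior Schauder estimates \cite{GT} give \eqref{der}.

By $({\bf B}_1)$ and \eqref{size}, $|T(x)|^2\le(1-\lambda\delta)|x|^2+C\delta$. For $V=\e^{\alpha|\cdot|^2}$ with small $\alpha$, a Gaussian integration gives
\[
QV(x)\le V(x)\,\e^{-c\delta|x|^2+C\delta}\le(1-\delta)V(x)+C'\delta .
\]
Since $Q$ is Feller and has a positive density, it has a unique IPM, and $\pi^{(\delta)}(V)\le C'$.
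\end{proof}

By a \emph{weight} we mean a function
\[
\varpi(x)=C(1+|x|)^C\e^{C\delta|x|^2}\pi(x),
\]
with $C$ independent of $\delta$. The weight may change from line to line. From \eqref{der} with $n=1$,
\begin{equation}\label{ratio}
\pi(x)\le\pi(y)\,\e^{C(1+|y|+|x-y|)|x-y|},\qquad\pi(y)\ge\e^{-C(1+|y|^2)}.
\end{equation}
Suppose that $|x(y,z)-y|\le C(|z|+\delta(1+|y|))$. Then \eqref{ratio} gives $\varpi(x(y,z))\le\varpi'(y)\e^{C(1+|y|+|z|)|z|}$ for another weight $\varpi'$. So for a centred Gaussian vector $Z$ with covariance at most $C\delta I$, and each $n\ge0$, there is a weight $\varpi''$ with
\begin{equation}\label{weight}
\E\big[|Z|^n\varpi(x(y,Z))\big]\le\delta^{n/2}\varpi''(y).
\end{equation}

A \emph{wave sum} is a family, indexed by $\delta$, of expressions
\[
P(x)=\sum_kP_k(x)\,\e^{\ii k\cdot x/\vv},
\]
where the $P_k$ are smooth and $k$ runs over a finite subset of $\R^d$ independent of $\delta$. The coefficients are part of the data. We call $P_0$ the mean part and $P^\sim:=P-P_0$ the oscillating part. We write $P=O(\tau)$ if each derivative of each $P_k$, including that of order zero, is bounded by $\tau$ times a weight for small $\delta$. For instance, $\pi=O(1)$ by \eqref{der}.

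The field $B$ is a wave sum with mean part $b+\delta w$ and oscillating part $u$. Multiplication by $B$ preserves $O(\tau)$, and multiplication by $u$ gives $O(a\tau)$. A derivative costs a factor $\vv^{-1}$ on the oscillating part and nothing on the mean part.

Let $Hf(x)=\E f(x+\sigma W_\delta)$. This operator acts on wave sums by
\[
(HP)_k(x)=\E\big[P_k(x+\sigma W_\delta)\,\e^{\ii\sigma k\cdot W_\delta/\vv}\big].
\]
Put $h(k)=\e^{-\kappa a^2|k|^2}$. Then $\E\,\e^{\ii\sigma k\cdot W_\delta/\vv}=h(k)$ and $\E[\sigma W_\delta\,\e^{\ii\sigma k\cdot W_\delta/\vv}]=2\ii\kappa\delta\vv^{-1}h(k)k$. For $P=O(\tau)$, Taylor's formula and \eqref{weight} therefore give
\begin{equation}\label{heat}
(HP)_k=h(k)P_k+O(\tau\delta/\vv),\qquad(HP)_0=P_0+\kappa\delta\Delta P_0+\tfrac12\kappa^2\delta^2\Delta^2P_0+O(\tau\delta^3).
\end{equation}

Let $N$ multiply the $k$-th coefficient by $(1-h(k))/\delta$. For $k\neq0$ this factor is comparable to $\vv^{-2}$. Finally, let $\dv^n$ denote the $n$-fold divergence of an $n$-tensor, and set
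\[
\mathcal AP=\sum_{n=1}^5\frac{(-1)^n\delta^{n-1}}{n!}\dv^n(B^{\otimes n}P),\qquad\MM P=\frac{HP-P}\delta+H\mathcal AP .
\]
We write $PQ$ for the density of the image of the signed measure $P\,\d x$ under $Q$.

\begin{lemma}\label{calc}
\begin{itemize}
\item[(i)] If $P=O(1)$, then $|PQ-P-\delta\MM P|\le\delta^3\varpi$.
\item[(ii)] If $P=O(\tau)$ and $P_0=0$, then
\[
(\MM P)^\sim=-NP+O(\tau/\vv),\qquad(\MM P)_0=-\dv(uP)_0+O(\delta a\tau).
\]
In particular, $(\MM P)_0=O(a\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\gamma_t$ be the density of $\sigma W_t$, so that $PQ(y)=\int\gamma_\delta(y-x-\delta B(x))P(x)\,\d x$. Expand $\gamma_\delta$ to fifth order in $\delta B(x)$ and integrate by parts. The polynomial part gives $HP+\delta H\mathcal AP=P+\delta\MM P$. Since $|\nabla^6\gamma_\delta|\le C\delta^{-3}\gamma_{2\delta}$, the remainder is at most
\[
\delta^3\sup_{0\le t\le1}\int\gamma_{2\delta}\big(y-x-t\delta B(x)\big)\,\varpi(x)\,\d x .
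\]
By \eqref{size}, the substitution $z=y-x-t\delta B(x)$ is uniformly bi-Lipschitz, and $|x-y|\le C(|z|+\delta(1+|y|))$. So \eqref{weight} applies and proves (i).

(ii) By \eqref{heat}, $(HP-P)/\delta=-NP+O(\tau/\vv)$, and this wave sum has no mean part. The $n$-th term of $\mathcal AP$ is $O(\delta^{n-1}\vv^{-n}\tau)=O(\tau/\vv)$. This proves the first formula.

Since $P_0=0$, each contribution to $(B^{\otimes n}P)_0$ contains a factor $u$. Hence $(B^{\otimes n}P)_0=O(a\tau)$ and $(BP)_0=(uP)_0$. Together with \eqref{heat}, this proves the second formula.
\end{proof}

The next lemma is where the choice of $u$ and $w$ enters.

\begin{lemma}\label{corr}
We have $\MM\pi=O(1)$. Moreover, there is a real wave sum $P=O(a\vv^2)$ with $P_0=0$ such that $\MM(\pi+P)=O(\eta)$.
\end{lemma}

\begin{proof}
Since $|k_m|=3^m$, a vector $\pm k_m\pm k_{m'}$ can vanish only if $m=m'$, and it never equals one of the vectors $\pm k_{m''}$.

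\emph{Step 1: the mean part of $\MM\pi$.} We have $(u\otimes u)_0=\frac12\sum_ma_m^2g_m^2\,v_m\otimes v_m$. By \eqref{heat} and $\LL^*\pi=0$,
\[
(\MM\pi)_0=\delta\Big(\mathcal D^*\pi-\dv(w\pi)+\frac14\sum_ma_m^2\,\partial_m^2(g_m^2\pi)\Big)+O(\delta^2),
\]
where $\mathcal D^*$ is the formal adjoint of the operator in the first line of \eqref{D}. The second line of \eqref{D} gives $\mathcal D^*\pi=\frac12\dv(\pi\LL b)-\kappa\dv^2(\pi\nabla b)$. Also $(w-\bar w)\pi=O(\delta)$. Thus
\begin{equation}\label{mean}
(\MM\pi)_0=\delta\Big(\dv\big(\pi(\tfrac12\LL b-\bar w)\big)-\kappa\dv^2(\pi\nabla b)+\frac14\sum_ma_m^2\,\partial_m^2(g_m^2\pi)\Big)+O(\delta^2).
\end{equation}

\emph{Step 2: the oscillating part of $\MM\pi$.} This part equals $H(\mathcal A\pi)^\sim$. Because $k_m\perp v_m$, the term $n=1$ of $(\mathcal A\pi)^\sim$ is
\[
-\dv(u\pi)=-\sum_ma_m\,\partial_m(g_m\pi)\cos(k_m\cdot x/\vv)=O(a).
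\]
The term $n=2$ is $O(\delta a\vv^{-2})=O(a)$. At the frequencies $\pm k_m$ it is smaller. There, only the products of $b+\delta w$ with $u$ contribute, and the part in which both derivatives fall on the exponential contains the factor $k_m\cdot v_m=0$. So these coefficients are $O(\delta a/\vv)=O(a\vv)$. The terms $n\ge3$ are $O(\delta^{n-1}\vv^{-n}a)=O(a\vv)$.

By \eqref{heat}, we conclude that $(\MM\pi)^\sim=O(a)$, and that its part at the frequencies $\pm k_m$ is
\begin{equation}\label{mode}
-a_mh_m\,\partial_m(g_m\pi)\cos(k_m\cdot x/\vv)+O(a\vv).
\end{equation}
In particular, $\MM\pi=O(1)$.

\emph{Step 3: the correctors.} Define successively
\[
P^1=N^{-1}(\MM\pi)^\sim,\quad P^2=N^{-1}\big(\MM(\pi+P^1)\big)^\sim,\quad P^3=N^{-1}\big(\MM(\pi+P^1+P^2)\big)^\sim,
\]
and put $P=P^1+P^2+P^3$. These wave sums are real and have no mean part. By Lemma \ref{calc}(ii), each correction reduces the oscillating residual by a factor $\vv$. Hence
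\[
P^i=O(a\vv^{i+1}),\qquad\big(\MM(\pi+P)\big)^\sim=O(a\vv^3)=O(\eta).
\]
The same lemma gives $(\MM P^2)_0+(\MM P^3)_0=O(a^2\vv^3)=O(\eta)$.

\emph{Step 4: cancellation of the mean part.} Only the frequencies $\pm k_m$ of $P^1$ contribute to $(uP^1)_0$. By \eqref{amp}, $a_m^2h_m/(2(1-h_m))=\beta_m$. So \eqref{mode} and Lemma \ref{calc}(ii) give
\begin{align*}
(\MM P^1)_0&=\delta\sum_m\beta_m\,\partial_m\big(g_m\partial_m(g_m\pi)\big)+O(\eta)\\
&=\delta\sum_m\beta_m\Big(\partial_m^2(g_m^2\pi)-\dv\big(\pi g_m(\partial_mg_m)v_m\big)\Big)+O(\eta).
\end{align*}
Add this to \eqref{mean}, and use $\beta_m+a_m^2/4=\kappa$ and the definition of $\bar w$. We obtain
\[
\big(\MM(\pi+P)\big)_0=\delta\Big(\kappa\sum_m\partial_m^2(g_m^2\pi)-\kappa\dv^2(\pi\nabla b)-2Ld\,\dv(b\pi)\Big)+O(\eta).
\]
By \eqref{nash}, the expression in parentheses equals $2Ld\,\LL^*\pi=0$.
\end{proof}

To pass from this approximately invariant density to $\pi^{(\delta)}$, we use the relative entropy $\Ent(\cdot|\cdot)$. We say that $\nu$ satisfies ${\rm LSI}(\alpha)$ if $\Ent(\mu|\nu)\le\frac1{2\alpha}\int|\nabla\log\frac{\d\mu}{\d\nu}|^2\,\d\mu$ for all $\mu$. We need three known facts.
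\begin{itemize}
\item[(F1)] ${\rm LSI}(\alpha)$ implies $\W_2(\mu,\nu)^2\le\frac2\alpha\Ent(\mu|\nu)$. Up to a universal factor in $\alpha$, it is preserved by multiplying $\nu$ by a density with values in $[1/2,2]$, and by taking the image of $\nu$ under a $2$-Lipschitz map \cite[Chapters 5 and 9]{BGL}.
\item[(F2)] If $\nu$ satisfies ${\rm LSI}(\alpha)$ and $\gamma=N({\bf0},tI)$, then $\Ent(\mu*\gamma\,|\,\nu*\gamma)\le(1+\alpha t)^{-1}\Ent(\mu|\nu)$. This is the forward step in the proof of \cite[Theorem 3]{CCSW}.
\item[(F3)] $\W_2(\nu,\pi)\le2\sup\{\int f\,\d(\nu-\pi):\pi(|\nabla f|^2)\le1\}$ \cite{Peyre}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{sharp}]
It remains to prove $\W_2(\pi^{(\delta)},\pi)\le C\eta$. Let $P$ be as in Lemma \ref{corr}, and put $R=\log(1/\delta)$.

\emph{Step 1: a probability measure close to $\pi$.} By Lemma \ref{basic}, every weight satisfies $\int\varpi^2/\pi\le C$, and $\int_{|x|>R}\varpi^2/\pi=O(\delta^n)$ for every $n$. For $k\ne0$, integration by parts gives
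\[
\int fP_k\,\e^{\ii k\cdot x/\vv}\,\d x=\frac{\ii\vv}{|k|^2}\int k\cdot\nabla(fP_k)\,\e^{\ii k\cdot x/\vv}\,\d x .
\]
Since $P=O(a\vv^2)$ and $P_0=0$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{neg}
\Big|\int_{|x|\le2R}fP\,\d x\Big|\le C\eta\,\big(\pi(f^2+|\nabla f|^2)\big)^{1/2}.
\end{equation}
In particular, $\mathfrak m:=\int_{|x|\le2R}P\,\d x$ satisfies $|\mathfrak m|\le C\eta$. Define
\[
\nu:=(1-\mathfrak m)\pi+P\,\mathbf 1_{\{|x|\le2R\}} .
\]
On $\{|x|\le2R\}$ we have $|P|/\pi\le C\sqrt\delta\,R^C\to0$. So $\nu$ is a probability density with $1/2\le\nu/\pi\le2$. Apply \eqref{neg} to functions with $\pi(f)=0$. The Poincar\'e inequality and (F3) give
\begin{equation}\label{w1}
\W_2(\nu,\pi)\le C\eta .
\end{equation}

\emph{Step 2: the residual.} Put $\rho:=\nu Q-\nu$. On $\{|y|\le R\}$,
\[
\rho=\big((\pi+P)Q-(\pi+P)\big)-\mathfrak m\,(\pi Q-\pi)-\big(P\,\mathbf 1_{\{|x|>2R\}}\big)Q .
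\]
By Lemmas \ref{calc}(i) and \ref{corr}, the first two terms are bounded by $\delta\eta\,\varpi$. For $|x|>2R$ we have $|T(x)|\ge R+1$. So the last term is bounded by $C\delta^{-d/2}\e^{-1/(2\sigma^2\delta)}$, which is at most $\delta^3\pi(y)$ by \eqref{ratio}. Hence
\begin{equation}\label{res}
|\rho(y)|/\nu(y)\le C\delta\eta\,(1+|y|)^C,\qquad|y|\le R.
\end{equation}

\emph{Step 3: the entropy estimate.} The densities $\pi^{(\delta)}$ and $\nu Q$ are bounded by $C\delta^{-d/2}$. With \eqref{ratio}, this shows that $\mathscr H:=\Ent(\pi^{(\delta)}|\nu)$ is finite, and that $\log(\nu Q/\nu)\le C|y|^2$ for $|y|>R$.

By (F1) and \eqref{size}, the image of $\nu$ under $T$ satisfies a log-Sobolev inequality uniformly in $\delta$. Taking images under $T$ does not increase relative entropy. Since $\pi^{(\delta)}Q=\pi^{(\delta)}$, (F2) gives $\Ent(\pi^{(\delta)}|\nu Q)\le(1-c\delta)\mathscr H$. Therefore
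\[
c\delta\mathscr H\le\mathscr H-\Ent(\pi^{(\delta)}|\nu Q)=\int\log\frac{\nu Q}{\nu}\,\d\pi^{(\delta)} .
\]
By Lemma \ref{basic}, the region $|y|>R$ contributes at most $C\delta^5$. On $|y|\le R$ we use $\log(\nu Q/\nu)\le\rho/\nu$. Since $\rho$ has total mass zero, $\int_{|y|\le R}\rho\le\nu(|y|>R)\le C\delta^5$. Thus
\[
c\delta\mathscr H\le\int_{|y|\le R}\frac\rho\nu\,\d(\pi^{(\delta)}-\nu)+C\delta^5 .
\]
For any function $g$, the Cauchy--Schwarz inequality and $\int(\sqrt{\pi^{(\delta)}}-\sqrt\nu)^2\le\mathscr H$ give
\[
\Big|\int g\,\d(\pi^{(\delta)}-\nu)\Big|^2\le2\big(\pi^{(\delta)}(g^2)+\nu(g^2)\big)\mathscr H .
\]
With \eqref{res} and the moment bounds of Lemma \ref{basic}, we arrive at $\mathscr H\le C\eta\sqrt{\mathscr H}+C\delta^4$. Since $\delta^2\le\eta$, it follows that $\mathscr H\le C\eta^2$. By (F1), $\W_2(\pi^{(\delta)},\nu)\le C\eta$. Together with \eqref{w1}, this completes the proof.
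\end{proof}

\section{Proofs of Theorems \ref{dim} and \ref{lln}}\label{sec4}

For Theorem \ref{dim} we take products of planar examples. A scheme may couple the factors, so we average over the whole family, as in Assouad's method for statistical lower bounds.

\begin{proof}[Proof of Theorem \ref{dim}]
In this proof, constants depend only on $r$ and $\sigma$.

Apply the proof of Theorem \ref{barrier} in $\R^2$ to $b^0(y)=-(y_1,2y_2)$, with $x_0={\bf0}$ and $\varrho=1$. It gives drifts $b^j$, densities $\pi^j$ and test functions $f_j$ $(0\le j\le3)$ satisfying \eqref{null} and \eqref{phi}. The drifts coincide on $D({\bf0},r+1)$. We may arrange that $\|\nabla(b^j-b^0)\|_{\rm op}\le1/2$ and that $\nabla b^j$ is $1$-Lipschitz.

Let $n=\lfloor d/2\rfloor$. Write $x=(x^1,\dots,x^n,z)$ with $x^i\in\R^2$, where the scalar coordinate $z$ is present only for odd $d$. Let $\mathscr F_d$ consist of the drifts
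\[
b_\omega(x)=\big(b^{\omega_1}(x^1),\dots,b^{\omega_n}(x^n),-z\big),\qquad\omega\in\{0,1,2,3\}^n .
\]
They have the stated properties. The IPM $\pi_\omega$ of $b_\omega$ is a product measure with $\pi_\omega(|\cdot|^2)\le Cd$. Let $\pi_\omega^{-i}$ be the product of all its factors except the $i$-th.

(i) Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi(x)=\chi_0(|x|^2/(Ad))$ and $D=D({\bf0},2\sqrt{Ad})$. By Markov's inequality, we can choose the constant $A$ so that $\int\chi\,\d\pi_\omega^{-i}\ge1/2$ whenever $|x^i|\le1$. Define
\[
F_{\omega,i}(x)=\chi(x)f_{\omega_i}(x^i),\qquad F_\omega=\sum_{i=1}^nF_{\omega,i}.
\]

Fix $i$ and all entries of $\omega$ except $\omega_i$. The four resulting drifts coincide within distance $r$ of $K=D\cap\{|x^i|\le1\}$. The four functions $F_{\omega,i}$ and the densities $\pi_\omega$ satisfy \eqref{null}. Since $\nabla b_\omega$ is block diagonal, \eqref{null} and \eqref{phi} give
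\[
\sum_{\omega_i}F_{\omega,i}\,\nabla b_\omega:\nabla^2\pi_\omega=\chi(x)\,\phi(x^i)\,\pi_\omega^{-i}.
\]
So Theorem \ref{crit}(ii) yields $\sum_{\omega_i}\pi_\omega(G_{b_\omega}F_{\omega,i})\le-\kappa\delta/2+o(\delta)$. Summing over $i$ and over the other entries of $\omega$, we get
\[
4^{-n}\sum_\omega\pi_\omega(G_{b_\omega}F_\omega)\le-\frac{n\kappa\delta}8+o(\delta).
\]
Hence, for each small $\delta$, some $\omega$ satisfies $|\pi_\omega(G_{b_\omega}F_\omega)|\ge n\kappa\delta/9$. By Theorem \ref{crit}(i), it remains to show that
\begin{equation}\label{M}
M_{b_\omega}(F_\omega)\le C\sqrt d .
\end{equation}

Write $F_\omega=\chi f$ with $f(x)=\sum_if_{\omega_i}(x^i)$, and let $\LL$ be the generator for $b_\omega$. Both $f$ and $\LL f$ are sums of fixed test functions of the separate variables $x^i$. Therefore
\[
|f|+|\Delta f|+|\LL f|\le Cd,\qquad|\nabla f|+|\nabla\LL f|\le C\sqrt d,\qquad\|\nabla^2f\|_{\rm op}\le C.
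\]
Since $|b_\omega|\le C\sqrt d$ on $D$, direct differentiation gives
\[
|\Delta\chi|+|\LL\chi|\le C,\qquad|\nabla\chi|+|\nabla\LL\chi|\le C/\sqrt d,\qquad\|\nabla^2\chi\|_{\rm op}\le C/d .
\]
Now \eqref{M} follows from the product rule and $\LL F_\omega=\chi\LL f+f\LL\chi+2\kappa\nabla\chi\cdot\nabla f$.

(ii) Use the planar scheme \eqref{osc} with $L=3$ in each variable $x^i$. For odd $d$, update the last coordinate by multiplying it by $\sqrt{1-2\delta}$ and adding the noise. This preserves its invariant law $N(0,\kappa)$ exactly, and it changes its drift by a linear map of norm $O(\delta)$.

The resulting scheme satisfies $({\bf S}_1)$--$({\bf S}_3)$ on $\mathscr F_d$. The Lipschitz constant of its modification is the maximum of those of the factors, and its IPM is the product of theirs. Since $\W_2^2$ is additive over products, Theorem \ref{sharp} for the four planar drifts gives both estimates.
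\end{proof}

We finish with the strong law of large numbers.

\begin{proof}[Proof of Theorem \ref{lln}]
The transition densities are positive. So the IPM $\pi_{b_j}^{(\delta)}$ is unique, ergodic and equivalent to Lebesgue measure. The law of $X^\delta_\delta$ is absolutely continuous for every starting point. Birkhoff's theorem therefore gives $A_\delta=\pi_{b_j}^{(\delta)}(f)$ a.s., for every Lipschitz $f$ and every starting point.

By Theorem \ref{barrier}, there are an index $j$, a constant $c>0$ and a sequence $\delta_n\to0$ with $\W_1(\pi_{b_j}^{(\delta_n)},\pi_{b_j})\ge c\delta_n$. On the Banach space of Lipschitz functions vanishing at the origin, consider the bounded linear functionals
\[
f\longmapsto\frac{\log(1/\delta_n)}{\delta_n}\Big(\pi_{b_j}^{(\delta_n)}(f)-\pi_{b_j}(f)\Big).
\]
By Kantorovich duality, their norms are at least $c\log(1/\delta_n)$. The Banach--Steinhaus theorem gives one $f$ on which they are unbounded. This $f$ has the required property for every $\gamma>1$.
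\end{proof}

\end{document}
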